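\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ve}[1]{{\mathbf{#1}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\IP}{({\rm IP})}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{A short proof that $N$-fold $4$-block decomposable integer programs are polynomial-time solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hemmecke, K\"oppe and Weismantel proved that for $N$-fold $4$-block decomposable integer programs with fixed blocks, polynomial time suffices to decide feasibility, to optimize a linear function, and to improve a non-optimal solution under a separable convex function. We give a short proof whose only outside tool is Cramer's rule. Exchanging two bricks shows that a circuit of the problem matrix has only a constant number of different bricks. Each circuit therefore solves a linear system of constant size, and so its entries are polynomial in $N$. Halving a step length and computing shortest paths then minimizes any separable convex function given by a comparison oracle. The proof needs no Graver bases, no Steinitz lemma, and no earlier result on $N$-fold or two-stage stochastic integer programs.
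\end{abstract}

\section{Introduction}

Let $H$ be an integer matrix with $n$ columns and let $\ker(H)\subseteq\R^n$ be its real kernel. We call a nonzero vector $\ve c\in\ker(H)$ a \emph{circuit} if every kernel vector whose support is contained in $\supp(\ve c)$ is a multiple of $\ve c$. We do not normalize circuits. Write $\ve g\sqsubseteq\ve v$ if each coordinate $g_j$ lies in the closed interval with endpoints $0$ and $v_j$. It is classical that every $\ve v\in\ker(H)$ is a sum of at most $n$ circuits $\ve c\sqsubseteq\ve v$ \cite{Rockafellar}. Asking for such decompositions over the integers leads to the Graver basis of $H$ \cite{Graver}, which is usually much harder to control.

Hochbaum and Shanthikumar \cite{HochbaumShanthikumar} used proximity and scaling to minimize separable convex functions when the subdeterminants of $H$ are small. Block-structured matrices have large subdeterminants, and their theory was built on finiteness theorems for Graver bases instead, see \cite{SantosSturmfels} for $N$-fold matrices and \cite{HemmeckeSchultz} for two-stage stochastic matrices. Hemmecke, K\"oppe and Weismantel \cite{HKW10} joined these two classes in the \emph{$N$-fold $4$-block matrices}
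\[
H=\left(\begin{smallmatrix}C&D\\B&A\end{smallmatrix}\right)^{(N)}:=
\begin{pmatrix}
C & D & \cdots & D\\
B & A & & \\
\vdots & & \ddots & \\
B & & & A
\end{pmatrix},
\]
where $A\in\Z^{d_A\times n_A}$ occurs $N\geq1$ times, $B\in\Z^{d_A\times n_B}$, $C\in\Z^{d_C\times n_B}$ and $D\in\Z^{d_C\times n_A}$. From now on $H$ is this matrix, $n:=n_B+Nn_A$, and $M\geq1$ is an integer bound on the absolute values of its entries. We split vectors of $\R^n$ as $(\ve x,\ve y_1,\ldots,\ve y_N)$ with $\ve x\in\R^{n_B}$, and we call the $\ve y_i\in\R^{n_A}$ \emph{bricks}.

{\bf Example.} Take $A=(2)$, $B=(-1\;\;0)$, $C=(0\;\;{-1})$ and $D=(1)$. Then $H$ has the subdeterminant $2^N$, yet its kernel is spanned by the short vector $(2,N,1,\ldots,1)$. All bricks of this circuit are equal. If we use a single unknown $w$ for them, only the equations $x_1=2w$ and $x_2=Nw$ remain, and their maximal minors are $2$, $N$ and $1$ up to sign. \eoproof

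We show that every circuit of every $N$-fold $4$-block matrix collapses in a similar way, and we deduce the following theorem. Statements (a)--(c) form the main theorem of \cite{HKW10}.

\begin{theorem}\label{thm:main}
Fix $A,B,C,D$. Consider the problem
\[
\IP:\qquad\min\{f(\ve z): H\ve z=\ve b,\ \ve l\leq\ve z\leq\ve u,\ \ve z\in\Z^n\},
\]
whose input consists of $N$, vectors $\ve l,\ve u\in\Z^n$ and $\ve b\in\Z^{d_C+Nd_A}$, and a function $f(\ve z)=\sum_j f_j(z_j)$ with convex $f_j:\R\to\R$, accessible through an oracle that compares $f(\ve z)$ with $f(\ve z')$. One can find an optimal solution of $\IP$, or detect infeasibility, with running time and number of oracle calls polynomial in $N$ and in the binary encoding length $\langle\ve l,\ve u,\ve b\rangle$. In particular, within this time one can
\begin{itemize}
\item[(a)] find a feasible solution or report that there is none;
\item[(b)] confirm that a given feasible $\ve z_0$ is optimal or find a feasible $\ve z_1$ with $f(\ve z_1)<f(\ve z_0)$;
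\item[(c)] solve $\IP$ for linear $f$.
\end{itemize}
\end{theorem}

In \cite{HKW10} the running time may also depend on the size of the values of $f$; we do not need this. As the bounds are finite, $\IP$ is never unbounded. Infinite bounds are treated in Section \ref{sec:infinite}.

Theorem \ref{thm:main} is known, and our contribution is its proof. The earlier proofs follow two lines. The first bounds the Graver basis of $H$. In \cite{HKW10} this rests on the finiteness theorem of Hemmecke and Schultz \cite{HemmeckeSchultz}, and through it on Maclagan's theorem on antichains of monomial ideals \cite{Maclagan}. The algorithm then calls convex $N$-fold integer programming \cite{HOW} and directed augmentation \cite{SchulzWeismantel}. The sequel \cite{HKW14} minimizes separable convex functions with the help of a continuous optimization oracle. Klein \cite{Klein} made the two-stage bound explicit, using the Steinitz lemma and intersections of integer cones. Chen, Kouteck\'y, Xu and Shi \cite{CKXS} pass from the two-stage bound to a sharp $4$-block bound by a further Steinitz argument, and Oertel, Paat and Weismantel \cite{OPW} obtain $4$-block bounds from a colorful Steinitz lemma.

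The second line studies the $N$-fold program that is left when $\ve x$ is fixed, as a function of its right-hand side \cite{LassotaLigthart,Ligthart}. It recently led to the fixed-parameter algorithms of Jansen, Ohnesorge and Wambsganz \cite{JOW} and of Kouteck\'y, Lassota and Ligthart \cite{KLL}. These cover Theorem \ref{thm:main} and are much faster than our algorithm, whose exponent depends on the block dimensions. They combine an integer decomposition theorem for $N$-fold matrices, a convex extension lemma, an $N$-fold algorithm, and convex integer minimization in fixed dimension.

We replace the structure theory in both lines by one statement of linear algebra, whose proof takes three short paragraphs. Put
\[
t:=n_B+2^{n_A+1}n_A\qquad\text{and}\qquad K:=t!\,M^t\,N^{d_C}.
\]
For fixed blocks, $K$ is a polynomial in $N$.

\begin{theorem}\label{thm:circuit}
Every circuit of $H$ is a positive multiple of an integer vector $\ve g$ with $\|\ve g\|_\infty\leq K$.
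\end{theorem}

We use it only through the following consequence.

\begin{corollary}\label{cor:long}
If $\ve v\in\ker(H)$ and $\|\ve v\|_\infty>nK$, then there is a nonzero $\ve g\in\ker(H)\cap\Z^n$ with $\ve g\sqsubseteq\ve v$ and $\|\ve g\|_\infty\leq K$.
\end{corollary}

The closest earlier work is \cite{HKW14}. Its authors remark after their Theorem 3.14 that a bound on circuits is enough for proximity. Their Proposition 3.12 also combines a bounded number of different bricks with a determinant estimate, but it takes the bound on the number of bricks from \cite{HemmeckeSchultz}. The order of magnitude $N^{d_C}$ in Theorem \ref{thm:circuit} follows from \cite{CKXS} as well, and linear algebra is used in \cite{BKO} to bound the denominators of vertices for matrices of small treedepth. What we have not found elsewhere is the direct proof of Theorem \ref{thm:circuit}. Symmetry among the bricks is a familiar theme, but it is far more effective for circuits than for Graver basis elements, because a circuit is determined up to scaling by its support. The remaining steps are standard. We credit them where they occur and prove them in full.

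Section \ref{sec:applications} records two consequences. Section \ref{sec:proofs} contains the complete proof of the three statements above and does not depend on Section \ref{sec:applications}.

\section{Applications}\label{sec:applications}

We recover the structural theorem of \cite{HKW10}, and also the version of (a)--(c) with infinite bounds that is stated in \cite[Theorem 2.1]{HKW14}.

\subsection{Lengths of Graver basis elements}

The Graver basis of $H$ consists of the $\sqsubseteq$-minimal nonzero vectors in $\ker(H)\cap\Z^n$.

\begin{theorem}
Every element $\ve v$ of the Graver basis of $H$ satisfies $\|\ve v\|_\infty\leq nK$. Hence $\|\ve v\|_1=O(N^{d_C+2})$ for fixed blocks.
\end{theorem}

\boproof Otherwise the vector $\ve g$ of Corollary \ref{cor:long} differs from $\ve v$, so $\ve v$ is not minimal. \eoproof

The bound on $\|\ve v\|_\infty$ exceeds the sharp order $N^{d_C}$ of \cite{CKXS} by one factor of $N$.

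\subsection{Integer programs with infinite bounds}\label{sec:infinite}

\begin{theorem}
Statements (a)--(c) of Theorem \ref{thm:main} remain true if $\ve l$ may have entries $-\infty$ and $\ve u$ may have entries $+\infty$. Here $\ve z_0$ counts as part of the input in (b), and (c) includes the detection of unboundedness.
\end{theorem}

\boproof For (a) and (c) we use \cite[Theorem 17.1]{Schrijver}: if $Q$ and $\ve p$ are integral and $\Delta\geq 1$ bounds the absolute values of the subdeterminants of $(Q\;\ve p)$, then the integer hull of $\{\ve z\in\R^n:Q\ve z\leq\ve p\}$ equals $\operatorname{conv}(X)+\operatorname{cone}(Y)$ for some $X,Y\subseteq\Z^n\cap[-U,U]^n$, where $U=(n+1)\Delta$. For the constraints of $\IP$, Hadamard's inequality gives such a $U$ of polynomial encoding length.

Restricting $\IP$ to $[-U,U]^n$ thus preserves feasibility, which gives (a). Let $f$ be linear and $\IP$ feasible. Use Theorem \ref{thm:main} to minimize $f$ over the integer vectors $\ve v\in\ker(H)\cap[-U,U]^n$ with $v_j\geq0$ when $l_j$ is finite and $v_j\leq0$ when $u_j$ is finite. These vectors include $Y$. If the minimum is less than $f(\ve 0)$, then $\IP$ is unbounded. Otherwise some point of $X$ is optimal, and it suffices to solve the restricted problem.

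For (b), suppose that $\ve z_0$ is not optimal, and let $\ve z^*$ be a better feasible point nearest to $\ve z_0$ in the $1$-norm. If $\|\ve z^*-\ve z_0\|_\infty>nK$, take $\ve g\sqsubseteq\ve z^*-\ve z_0$ from Corollary \ref{cor:long}. The feasible points $\ve z_0+\ve g$ and $\ve z^*-\ve g$ are both nearer to $\ve z_0$, and by inequality (\ref{eq:exchange}) below one of them is better than $\ve z_0$. This is a contradiction. So we may apply Theorem \ref{thm:main} within the box of radius $nK$ around $\ve z_0$. \eoproof

\section{Proof of main results}\label{sec:proofs}

We begin with the bound on circuits.

{\bf Proof of Theorem \ref{thm:circuit}.}
Let $\ve c=(\ve x,\ve y_1,\ldots,\ve y_N)$ be a circuit, and suppose that the bricks $\ve y_i$ and $\ve y_j$ have the same support. Exchanging them gives a kernel vector with the same support and the same norm as $\ve c$, which must be $\pm\ve c$. Thus $\ve y_j=\pm\ve y_i$. As a brick has $2^{n_A}$ possible supports, the bricks of $\ve c$ take only $k\leq2^{n_A+1}$ different values $\ve w_1,\ldots,\ve w_k$. Let $m_h\leq N$ be the number of bricks equal to $\ve w_h$.

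Consider the linear system
\begin{equation}\label{eq:small}
C\ve x'+\sum_{h=1}^k m_hD\ve w'_h=\ve 0,\qquad B\ve x'+A\ve w'_h=\ve 0\quad(h=1,\ldots,k),
\end{equation}
where each coordinate of $(\ve x',\ve w'_1,\ldots,\ve w'_k)$ at which $(\ve x,\ve w_1,\ldots,\ve w_k)$ vanishes is fixed to zero. This leaves $p\leq t$ unknowns. Given a solution, replace $\ve x$ by $\ve x'$ and every brick $\ve w_h$ of $\ve c$ by $\ve w'_h$. The result is a kernel vector with support in $\supp(\ve c)$, hence a multiple of $\ve c$. So the solutions of (\ref{eq:small}) are exactly the multiples of $(\ve x,\ve w_1,\ldots,\ve w_k)$, and the system has rank $p-1$.

Choose $p-1$ independent equations. By Cramer's rule their maximal minors, with alternating signs, form a nonzero integer solution (for $p=1$, take the solution $1$). At most $d_C$ of these equations involve the numbers $m_h$. Their coefficients are at most $NM$ in absolute value, and all other coefficients are at most $M$. Each minor is therefore at most $(p-1)!\,M^{p-1}N^{d_C}\leq K$ in absolute value. The corresponding multiple of $\ve c$, or its negative, is the required $\ve g$. \eoproof

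The corollary follows from the classical circuit decomposition \cite{Rockafellar}, whose proof we include.

{\bf Proof of Corollary \ref{cor:long}.}
Let $\ve v$ be any nonzero kernel vector. Among the nonzero kernel vectors $\ve c\sqsubseteq\ve v$, choose one of minimal support. Suppose that some $\ve w\in\ker(H)$ with $\supp(\ve w)\subseteq\supp(\ve c)$ is not a multiple of $\ve c$. Let $\alpha$ be a ratio $c_j/w_j$, $j\in\supp(\ve w)$, of least absolute value. Then $\frac12(\ve c-\alpha\ve w)\sqsubseteq\ve c$ is a nonzero kernel vector of smaller support, which is impossible. So $\ve c$ is a circuit. Scale it up as far as $\ve c\sqsubseteq\ve v$ allows. Then $\ve v-\ve c\sqsubseteq\ve v$ has smaller support than $\ve v$. Repeating this, we write $\ve v$ as a sum of at most $n$ circuits $\ve c\sqsubseteq\ve v$.

If $\|\ve v\|_\infty>nK$, one of these circuits has $\|\ve c\|_\infty>K$. The vector $\ve g$ that Theorem \ref{thm:circuit} provides for it satisfies $\ve g\sqsubseteq\ve c\sqsubseteq\ve v$. \eoproof

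Next we turn to optimization. Let $\ve z$ and $\ve z^*$ be feasible for $\IP$, and let $\ve h\sqsubseteq\ve z^*-\ve z$ be an integer kernel vector. For each $j$ there is a $\theta\in[0,1]$ with $z_j+h_j=(1-\theta)z_j+\theta z^*_j$ and $z^*_j-h_j=\theta z_j+(1-\theta)z^*_j$. Hence $\ve z+\ve h$ and $\ve z^*-\ve h$ are feasible, and the convexity of each $f_j$ gives the well-known inequality (compare \cite{MSW})
\begin{equation}\label{eq:exchange}
f(\ve z+\ve h)+f(\ve z^*-\ve h)\leq f(\ve z)+f(\ve z^*).
\end{equation}

For a positive integer $s$, call a feasible point $\ve z$ \emph{$s$-optimal} if it minimizes $f$ over the feasible points in $\ve z+s\Z^n$. Put $R:=2nK$. The following lemma is the proximity-scaling argument of \cite{HochbaumShanthikumar}; see \cite{EHKKLO} for a version with Graver bases.

\begin{lemma}\label{lem:halve}
If $\ve z$ is $2s$-optimal, then the minimum of $f$ over the feasible points in $\ve z+s\Z^n$ is attained at a point $\ve z+s\ve v$ with $\|\ve v\|_\infty\leq R$.
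\end{lemma}

\boproof Choose a minimizer $\ve z^*=\ve z+s\ve v$ with $\|\ve v\|_1$ least, and suppose that $\|\ve v\|_\infty>R$. Corollary \ref{cor:long}, applied to $\ve v/2$, gives a nonzero integer kernel vector $\ve g$ with $2\ve g\sqsubseteq\ve v$. Put $\ve h:=2s\ve g\sqsubseteq\ve z^*-\ve z$. Since $\ve z$ is $2s$-optimal, $f(\ve z+\ve h)\geq f(\ve z)$, and so $f(\ve z^*-\ve h)\leq f(\ve z^*)$ by (\ref{eq:exchange}). Thus $\ve z^*-\ve h=\ve z+s(\ve v-2\ve g)$ is also a minimizer, although $\|\ve v-2\ve g\|_1<\|\ve v\|_1$. \eoproof

A box of polynomial radius can be searched by dynamic programming over partial sums, in the manner of \cite{Papadimitriou,HOR}.

\begin{lemma}\label{lem:search}
Fix $A,B,C,D$. Given a feasible $\ve z$ and a positive integer $s$, one can minimize $f$ over the feasible points $\ve z+s\ve v$ with $\ve v\in\Z^n$ and $\|\ve v\|_\infty\leq R$ in time polynomial in $N$ and $\langle\ve l,\ve u,s\rangle$.
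\end{lemma}

\boproof Write $\ve v=(\ve x,\ve y_1,\ldots,\ve y_N)$. Try each of the at most $(2R+1)^{n_B}$ values of $\ve x$ for which the first $n_B$ coordinates of $\ve z+s\ve v$ respect their bounds. Given $\ve x$, form a directed multigraph on the nodes $(i,\ve q)$ with $0\leq i\leq N$, $\ve q\in\Z^{d_C}$ and $\|\ve q\|_\infty\leq nMR$. It has an arc labeled $\ve y\in\Z^{n_A}$ from node $(i-1,\ve q)$ to node $(i,\ve q+D\ve y)$ whenever $\|\ve y\|_\infty\leq R$, $B\ve x+A\ve y=\ve 0$, and adding $s\ve y$ to the $i$-th brick of $\ve z$ respects the bounds. The length of this arc is the change in $f$ caused by that addition.

The label sequences $(\ve y_1,\ldots,\ve y_N)$ of the paths from $(0,C\ve x)$ to $(N,\ve 0)$ give exactly the admissible vectors $\ve v$ with this $\ve x$. As $f$ is separable, such a path has length $f(\ve z+s\ve v)$ minus a term that does not depend on the path. Find a shortest path layer by layer, keeping one best path to each reachable node. To compare two paths to the same node, set the remaining bricks of both vectors $\ve v$ to zero and ask the oracle about the two points $\ve z+s\ve v$. Finally, use the oracle to select the best result over all $\ve x$. Each graph has at most $N(2nMR+1)^{d_C}(2R+1)^{n_A}$ arcs, and $R$ is polynomial in $N$. \eoproof

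{\bf Proof of Theorem \ref{thm:main}.}
Suppose first that a feasible point $\ve z$ is known. Let $L\geq0$ be the least integer with $2^L>\|\ve u-\ve l\|_\infty$. Then $\ve z$ is the only feasible point in $\ve z+2^L\Z^n$, so it is $2^L$-optimal. For $s=2^{L-1},\ldots,2,1$ in turn, replace $\ve z$ by the point computed in Lemma \ref{lem:search}. By Lemma \ref{lem:halve}, each round turns a $2s$-optimal point into an $s$-optimal one. After these $L$ rounds $\ve z$ is $1$-optimal, that is, optimal.

It remains to find a feasible point. We may assume $\ve l\leq\ve u$, as otherwise there is none. Consider
\[
\min\{\|\ve r\|_1: H\ve z+\ve r=\ve b,\ \ve l\leq\ve z\leq\ve u,\ \|\ve r\|_\infty\leq\|\ve b-H\ve l\|_\infty,\ \ve z\text{ and }\ve r\text{ integral}\}.
\]
Up to the order of the columns, this is an $N$-fold $4$-block problem with the fixed blocks $(A\;I)$, $(B\;0)$, $(C\;I)$ and $(D\;0)$. Its objective is separable convex, and $(\ve l,\ve b-H\ve l)$ is feasible for it. So the previous paragraph solves it in polynomial time. If its optimal value is positive, then $\IP$ is infeasible. Otherwise we have found a feasible point of $\IP$.

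This proves the first assertion together with (a) and (c). For (b), compare $\ve z_0$ with an optimal solution. \eoproof

\end{document}
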